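\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\e}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\PX}{\mathcal{P}_p(X)}
\newcommand{\BL}{\textup{(BL$_p$)}}
\newcommand{\NC}{\textup{(NC$_p$)}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Generalized Wasserstein Barycenters\\ over Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tornabene, Veneroni and Savar\'e proved that a signed distribution of probability measures on a Hilbert space has a $2$-Wasserstein barycenter, which is unique if only one measure has positive weight. We study both statements for every complete separable metric space and every exponent $p\ge1$. Barycenters exist whenever the base space satisfies a Brezis--Lieb identity, and this condition is equivalent to a quantitative compactness property of almost minimizers. Under it, uniqueness for one positive weight holds if and only if the cost $d^p$ has nonnegative cross-curvature. Without any compactness assumption, an approximate form of this curvature condition characterizes well-posedness. On $\ell^q$ all barycenters exist if and only if $p=q$, and on $L^q(0,1)$ if and only if $p=q=2$. In particular, the existence theorem fails on infinite-dimensional Hilbert spaces for every $p\ne2$. We also prove consistency of barycenters in the Wasserstein distance.
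\end{abstract}

\section{Introduction and main results}

Let $(X,d)$ be a complete separable metric space with a base point $o$, and let $p\in[1,\infty)$. We write $\PX$ for the space of Borel probability measures $\mu$ on $X$ with $m_p^p(\mu):=\int d^p(x,o)\dd\mu(x)<\infty$, and $W_p$ for its Wasserstein distance. A finite signed Borel measure $\lambda=\lambda^+-\lambda^-$ on $\PX$ will be called \emph{admissible} if
\[
	\lambda(\PX)=1\qquad\text{and}\qquad\int_{\PX}m_p^p(\nu)\dd|\lambda|(\nu)<\infty .
\]
A (generalized, or signed) \emph{barycenter} of $\lambda$ is a minimizer in $\PX$ of
\[
	\E_\lambda(\mu):=\int_{\PX}W_p^p(\mu,\nu)\dd\lambda(\nu).
\]
When $X$ is a Hilbert space and $p=2$, Tornabene, Veneroni and Savar\'e \cite[Theorem 1.1]{TVS} proved that every admissible $\lambda$ has a barycenter, and exactly one if $\lambda^+$ is concentrated on a single measure. Both proofs rely on expanding the square of the norm. We show that the two conclusions come from two different properties of the cost $d^p$, and we prove a converse in each case.

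\begin{definition}
A bounded sequence $(x_n)$ in $X$ \emph{splits at} $x\in X$ if
\begin{equation}\label{eq:split}
	\lim_{n\to\infty}\big(d^p(x_n,y)-d^p(x_n,x)\big)=d^p(x,y)\qquad\forall y\in X.
\end{equation}
The space $X$ has the \emph{Brezis--Lieb property} \BL{} if every bounded sequence has a subsequence that splits at some point.
\end{definition}

\begin{definition}
Set $g_{z,y}(x):=d^p(x,z)-d^p(x,y)$. The space $X$ has property \NC{} if for all $z,x_0,x_1\in X$, $s\in(0,1)$ and $\e>0$ there is $x\in X$ such that
\begin{equation}\label{eq:nc}
	g_{z,y}(x)\le(1-s)g_{z,y}(x_0)+s\,g_{z,y}(x_1)+\e\big(1+d^p(y,o)\big)\qquad\forall y\in X.
\end{equation}
If this is always possible with $\e=0$, the cost $d^p$ has \emph{nonnegative cross-curvature} in the sense of L\'eger, Todeschi and Vialard \cite[Definition 1.1]{LTV}.
\end{definition}

Uniqueness can be tested on problems with only two measures, one of which is a Dirac mass:
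\begin{equation}\label{eq:extra}
	\mu\mapsto(1+\alpha)W_p^p(\mu,\delta_z)-\alpha W_p^p(\mu,\nu),\qquad z\in X,\ \nu\in\PX,\ \alpha\ge0.
\end{equation}

\begin{theorem}\label{th:main}
Let $X$ be a complete separable metric space and let $p\in[1,\infty)$.

\smallskip\noindent{\rm(i)} The following are equivalent.
\begin{itemize}
\item[\rm(a)] $X$ has \BL.
\item[\rm(b)] For every admissible $\lambda$, every $\e\ge0$ and every $r>\e^{1/p}$, the set $\{\E_\lambda\le\inf\E_\lambda+\e\}$ is covered by finitely many closed $W_p$-balls of radius~$r$.
\end{itemize}
In this case every admissible $\lambda$ has a barycenter, and every minimizing sequence has a subsequence converging in $W_p$ to a barycenter.

\smallskip\noindent{\rm(ii)} The following are equivalent.
\begin{itemize}
\item[\rm(c)] $X$ has \NC.
\item[\rm(d)] Every admissible $\lambda$ with $\lambda^+$ concentrated on a single measure has a barycenter $\bar\mu$, and
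\[
	\E_\lambda(\mu)\ge\E_\lambda(\bar\mu)+W_p^p(\mu,\bar\mu)\qquad\forall\mu\in\PX.
\]
\item[\rm(e)] Every minimizing sequence of every functional \eqref{eq:extra} converges in $W_p$.
\end{itemize}

\noindent{\rm(iii)} If $X$ has \BL, then {\rm(c)--(e)} are also equivalent to each of the following.
\begin{itemize}
\item[\rm(f)] The cost $d^p$ has nonnegative cross-curvature.
\item[\rm(g)] Every admissible $\lambda$ with $\lambda^+$ concentrated on a single measure has exactly one barycenter.
\item[\rm(h)] Every functional \eqref{eq:extra} has at most one minimizer.
\end{itemize}
\end{theorem}

In a Hilbert space $H$ with $p=2$, a weakly convergent sequence splits at its limit, and $x=(1-s)x_0+sx_1$ satisfies \eqref{eq:nc} with $\e=0$. Thus Theorem \ref{th:main} contains \cite[Theorem 1.1]{TVS}. It also gives existence for every $p$ on all proper metric spaces, on $\ell^p$, and on the Bergman spaces $A^p$ (Section \ref{ssec:examples}). Both \BL{} and \NC{} pass from $X$ to $\PX$, so existence and uniqueness hold for the base spaces $\mathcal P_2(H)$, $\mathcal P_2(\mathcal P_2(H))$, and so on.

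On a complete Riemannian manifold with $p=2$, part (iii) can be combined with \cite[Section 4.1 and Proposition 1.3]{LTV}. Statement (g) holds on spheres and their products, and it fails as soon as one sectional curvature is negative.

For $p=1$ every space has \NC: take $x=z$. For $p>1$ the condition is very restrictive.

\begin{corollary}\label{cor:rigid}
Let $p>1$. If $X$ contains a nontrivial geodesic segment and satisfies {\rm(c)--(e)}, then $p=2$. A nonzero separable Banach space satisfies {\rm(c)--(e)} if and only if it is a Hilbert space and $p=2$.
\end{corollary}

For instance, when $p\notin\{1,2\}$ some functional \eqref{eq:extra} has two minimizers already on $X=\R$.

In an arbitrary metric space, the existence of all barycenters is strictly weaker than (b); see Remark \ref{rem:slow}. In the following Banach spaces the two are equivalent. A \emph{symmetric basis} is here a Schauder basis $(e_n)_{n\ge0}$ of unit vectors such that permutations and sign changes of the coordinates preserve the norm.

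\begin{theorem}\label{th:banach}
Let $p\in[1,\infty)$.

\smallskip\noindent{\rm(i)} Let $X$ be a real Banach space with a symmetric basis. Every admissible $\lambda$ has a barycenter if and only if the norm of $X$ is the $\ell^p$-norm of the coordinates.

\smallskip\noindent{\rm(ii)} Let $X=L^q(0,1)$ with $q\in[1,\infty)$. Every admissible $\lambda$ has a barycenter if and only if $p=q=2$.

\smallskip\noindent In all the remaining cases there is a counterexample $\lambda$ concentrated on countably many measures, each supported on at most two points.
\end{theorem}

Taking $X=\ell^2$, we see that the existence statement of \cite{TVS} holds for no exponent other than $2$. Our last result concerns perturbations of $\lambda$. In the Hilbert case, \cite[Theorem 1.2]{TVS} states compactness of the barycenters in a weak topology; here it holds in the Wasserstein distance.

\begin{theorem}\label{th:cons}
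Assume \BL. Let $\lambda_k,\lambda$ be admissible, with $\lambda_k^\pm\to\lambda^\pm$ narrowly and $\int m_p^p\dd|\lambda_k|\to\int m_p^p\dd|\lambda|$. If $\E_{\lambda_k}(\mu_k)-\inf\E_{\lambda_k}\to0$, then $(\mu_k)$ is relatively compact in $(\PX,W_p)$, and its limit points are barycenters of $\lambda$.
\end{theorem}

\subsection{Literature review and related problems}

\subsubsection*{Wasserstein barycenters}
Barycenters with positive weights were introduced by Agueh and Carlier \cite{AC}. Their existence and consistency over locally compact geodesic spaces are proved in \cite{LL}, and \cite{Jaffe} treats Fr\'echet means in spaces that admit a weak convergence. Lower semicontinuity of the distance, which drives these arguments, is of no use for a term with negative weight.

For signed weights, the closest work after \cite{TVS} is that of Jacobs and Zhou \cite{JZ}. They consider finitely many measures on open subsets of $\R^d$ and smooth twisted costs with compact sublevels and a growth condition. They prove existence \cite[Theorem 6]{JZ}, and uniqueness for one positive weight under a convexity assumption on the cost \cite[Theorem 11]{JZ}. Their costs need not be powers of a distance, and we do not treat that generality. Gallou\"et, Natale and Todeschi \cite{GNT2} develop a duality theory for the quadratic cost on $\R^d$, and show that with several positive weights uniqueness can fail even for absolutely continuous data. To our knowledge, no necessary condition on the base space was available for either part of \cite[Theorem 1.1]{TVS}.

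\subsubsection*{Metric extrapolation and cross-curvature}
The problem with one positive and one negative weight, called metric extrapolation, is studied in \cite{MP,GNT1}. The use of cross-curvature to obtain convexity for it goes back to Matthes and Plazotta \cite{MP}. The synthetic definition, and the fact that it passes to Wasserstein spaces, are due to \cite{LTV}. Our proof of (c)$\Rightarrow$(d) adapts the arguments of \cite{MP,LTV,TVS} to the approximate inequality \eqref{eq:nc}. The main new point in parts (ii) and (iii) is the converse: uniqueness forces the curvature condition. This is in the spirit of the classical theorem that a Chebyshev set in a Hilbert space with continuous metric projection is convex \cite{Asplund}.

\subsubsection*{Splitting of bounded sequences}
For almost everywhere convergent bounded sequences in $L^p$, identity \eqref{eq:split} is the lemma of Brezis and Lieb \cite{BL}. For weakly convergent sequences in a Banach space it corresponds to property $(m_p)$ of Kalton and Werner \cite{KW}. In $\mathcal P_2(H)$ it follows from \cite[Lemma 4.2]{TVS}, which builds on the weak topology and the Opial inequality of Naldi and Savar\'e \cite{NS}. The Hilbert case of our compactness statements can therefore be extracted from the proofs in \cite{TVS}. We keep from \cite{TVS} the idea of subtracting the moment of the unknown measure from the transport cost. In place of the weak topology we use pointwise limits of distance functions, the \emph{types} of Krivine and Maurey \cite{KM}.

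\subsection{Plan of the paper}
Section \ref{sec:setting} contains notation, elementary estimates and examples. Part (i) of Theorem \ref{th:main} is proved in Section \ref{sec:exist}. Parts (ii) and (iii) and Corollary \ref{cor:rigid} are proved in Section \ref{sec:unique}. The counterexamples of Theorem \ref{th:banach} are constructed in Section \ref{sec:counter}, and Theorem \ref{th:cons} is proved in Section \ref{sec:cons}.

\section{Setting and notation}\label{sec:setting}

\subsection{Wasserstein distance}
For $\mu,\nu\in\PX$, $W_p^p(\mu,\nu)$ is the minimum of $\int d^p(x,y)\dd\gamma$ over the set $\Gamma(\mu,\nu)$ of probability measures on $X\times X$ with marginals $\mu$ and $\nu$. The space $(\PX,W_p)$ is complete and separable, and $x\mapsto\delta_x$ is an isometric embedding; see \cite[Section 7.1]{AGS}. We take $\delta_o$ as its base point, so that $m_p(\mu)=W_p(\mu,\delta_o)$.

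Besides Prokhorov's theorem, we use two standard facts about complete separable metric spaces. By the gluing lemma \cite[Lemma 5.3.2]{AGS}, probability measures on $Y_1\times Y_2$ and $Y_2\times Y_3$ with the same marginal on $Y_2$ are marginals of one measure on $Y_1\times Y_2\times Y_3$. By Skorohod's theorem \cite[Theorem 8.5.4]{Bogachev}, a narrowly convergent sequence of probability measures is the sequence of laws of almost surely convergent random variables.

\subsection{Signed measures}
Throughout, $(Y,d,o)$ is a pointed complete separable metric space, which will be either $X$ or $\PX$. For each $\e\in(0,1]$ there is $C_\e$, depending only on $\e$ and $p$, such that $(a+b)^p\le(1+\e)a^p+C_\e b^p$ for $a,b\ge0$. With the triangle inequality this gives
\begin{equation}\label{eq:young}
	|d^p(x,y)-d^p(x,y')|\le\e\,d^p(x,y')+C_\e\,d^p(y,y')\qquad\forall x,y,y'\in Y.
\end{equation}
Let $\mathcal M(Y)$ be the set of signed Borel measures $\eta$ on $Y$ with $\eta(Y)=1$ and $\|\eta\|_p:=\int(1+d^p(y,o))\dd|\eta|(y)<\infty$, and set
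\[
	F_\eta(x):=\int_Yd^p(x,y)\dd\eta(y).
\]
For $Y=\PX$ these are the admissible measures, and $F_\lambda=\E_\lambda$. The function $F_\eta$ is continuous by dominated convergence. Integrating \eqref{eq:young} with $y'=o$ and $\e=1/(2S)$, we obtain
\begin{equation}\label{eq:coercive}
	F_\eta(x)\ge\tfrac12d^p(x,o)-C(p,S)\qquad\text{whenever }\|\eta\|_p\le S.
\end{equation}

\begin{lemma}[Reduction to the base space]\label{lem:dirac}
Suppose that either
\begin{itemize}
\item[\rm(1)] $\eta\in\mathcal M(X)$ and $\E=\E_\lambda$, where $\lambda$ is the image of $\eta$ under $y\mapsto\delta_y$; or
\item[\rm(2)] $\E$ is the functional \eqref{eq:extra} and $\eta=(1+\alpha)\delta_z-\alpha\nu\in\mathcal M(X)$.
\end{itemize}
Then $\E(\delta_x)=F_\eta(x)$ for all $x\in X$, and $\inf\E=\inf F_\eta$.
\end{lemma}

\begin{proof}
The first claim holds because $W_p^p(\delta_x,\nu)=\int d^p(x,y)\dd\nu(y)$. For the second it suffices to note that $\E(\mu)\ge\int F_\eta\dd\mu$. In case (1) this is an equality. In case (2) it follows by testing $W_p^p(\mu,\nu)$ with the plan $\mu\otimes\nu$.
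\end{proof}

\subsection{Types}\label{ssec:types}
Fix a dense sequence $(y_j)_{j\ge0}$ in $X$ with $y_0=o$. Let $\mathcal T$ be the closure in $\R^\N$ of the set of sequences $(d(x,y_j))_j$, $x\in X$. It is a Polish space. Each $\tau\in\mathcal T$ extends uniquely to a nonnegative $1$-Lipschitz function on $X$, and convergence in $\mathcal T$ is uniform convergence on compact subsets of $X$. The sets $\{\tau\in\mathcal T:\tau(o)\le R\}$ are closed in $\prod_j[0,R+d(o,y_j)]$, hence compact.

\subsection{Spaces with the Brezis--Lieb property}\label{ssec:examples}
A convergent sequence splits at its limit, so every proper space has \BL{} for every $p$. Weakly closed subsets of separable Hilbert spaces have it for $p=2$.

The lemma of \cite{BL} states that $\|u_n\|_p^p-\|u_n-u\|_p^p\to\|u\|_p^p$ if $(u_n)$ is bounded in $L^p$ and $u_n\to u$ almost everywhere. Applied to $u_n=x_n-y$, it gives \eqref{eq:split}. Hence $\ell^p$ has \BL, by a diagonal argument. So does the Bergman space $A^p$ of holomorphic $L^p$ functions on a domain of $\mathbb C^n$, by Montel's theorem.

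\section{Proof of Theorem \ref{th:main}-(i)}\label{sec:exist}

We first lift the Brezis--Lieb property to the Wasserstein space.

\begin{proposition}\label{prop:liftBL}
If $X$ has \BL, then so does $(\PX,W_p)$.
\end{proposition}

\begin{proof}
Every $\tau\in\mathcal T$ is the limit of $d(x_n,\cdot)$ for some sequence $(x_n)$, which is necessarily bounded. A subsequence splits at a point $b(\tau)$, so
\begin{equation}\label{eq:type}
	\tau^p(y)=\inf_j\tau^p(y_j)+d^p(b(\tau),y)\qquad\forall y\in X.
\end{equation}
Thus $b(\tau)$ is the unique minimum point of $\tau$, and $b(d(x,\cdot))=x$. By \eqref{eq:type} the function $\tau\mapsto d(b(\tau),y)$ is Borel for each $y$. Since $X$ is separable, $b:\mathcal T\to X$ is Borel.

Let $m_p^p(\mu_n)\le S$ for all $n$. The images of the $\mu_n$ under $x\mapsto d(x,\cdot)$ are tight on $\mathcal T$, by Markov's inequality and Section \ref{ssec:types}. After passing to a subsequence, they are the laws of random variables $\tau_n$ that converge almost surely to a random variable $\tau$. Then $\xi_n:=b(\tau_n)$ has law $\mu_n$. Let $\mu$ be the law of $\xi:=b(\tau)$. By \eqref{eq:type} and Fatou's lemma, $m_p^p(\mu)\le\mathbb E\,\tau^p(o)\le S$.

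Set $k(x,y):=d^p(x,y)-d^p(x,o)$. By \eqref{eq:type}, $k(\xi,y)=\tau^p(y)-\tau^p(o)$, and likewise for $\xi_n$. Hence, for every compact $K\subset X$,
\[
	Z_{n,K}:=\sup_{y\in K}|k(\xi_n,y)-k(\xi,y)|\to0\quad\text{almost surely.}
\]
Fix $\nu\in\PX$ and write
\[
	\mathcal R(\mu,\nu):=W_p^p(\mu,\nu)-m_p^p(\mu)=\min_{\gamma\in\Gamma(\mu,\nu)}\int k\dd\gamma .
\]
Glue the law of $(\xi_n,\xi)$ to an optimal plan for $(\mu,\nu)$ if $\mathcal R(\mu,\nu)\le\mathcal R(\mu_n,\nu)$, and to an optimal plan for $(\mu_n,\nu)$ otherwise. We get a measure $\gamma_n$ on $X^3$, whose marginal in $(x',x)$ is the law of $(\xi_n,\xi)$ and whose marginal in $y$ is $\nu$, such that
\[
	|\mathcal R(\mu_n,\nu)-\mathcal R(\mu,\nu)|\le\int|k(x',y)-k(x,y)|\dd\gamma_n(x',x,y).
\]
By \eqref{eq:young}, the integrand is at most $\e(d^p(x',o)+d^p(x,o))+2C_\e d^p(y,o)$. Treating $y\in K$ and $y\notin K$ separately, we bound the integral by
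\[
	2\e S+\mathbb E\min\Big\{Z_{n,K},\,2C_\e\max_{y\in K}d^p(y,o)\Big\}+2C_\e\int_{X\setminus K}d^p(y,o)\dd\nu(y).
\]
The middle term tends to $0$ as $n\to\infty$. For fixed $\e$, the last term is arbitrarily small for a suitable $K$. As $\e$ is arbitrary, $\mathcal R(\mu_n,\nu)\to\mathcal R(\mu,\nu)$ for every $\nu$. Therefore
\begin{align*}
	W_p^p(\mu_n,\nu)-W_p^p(\mu_n,\mu)&=\mathcal R(\mu_n,\nu)-\mathcal R(\mu_n,\mu)\\
	&\to\mathcal R(\mu,\nu)-\mathcal R(\mu,\mu)=W_p^p(\mu,\nu).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of existence and of {\rm(a)$\Rightarrow$(b)}]
Let $\lambda$ be admissible, and suppose that $(\mu_n)$ splits at $\mu$. The functions $W_p^p(\mu_n,\cdot)-W_p^p(\mu_n,\mu)$ are bounded in modulus by $C(1+m_p^p)$. Since $\lambda$ has total mass one, dominated convergence gives
\begin{equation}\label{eq:energy}
	\E_\lambda(\mu_n)=\E_\lambda(\mu)+W_p^p(\mu_n,\mu)+o(1).
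\end{equation}
By \eqref{eq:coercive}, $\inf\E_\lambda$ is finite and the sublevels of $\E_\lambda$ are bounded. By Proposition \ref{prop:liftBL}, every minimizing sequence has a subsequence that splits at some $\mu$. Along it, \eqref{eq:energy} gives $W_p^p(\mu_n,\mu)\to\inf\E_\lambda-\E_\lambda(\mu)\le0$. So $\mu$ is a barycenter and $\mu_n\to\mu$.

Suppose that $A=\{\E_\lambda\le\inf\E_\lambda+\e\}$ is not covered by finitely many closed balls of radius $r$. Let $(\nu_j)$ be dense in $\PX$, and choose $\mu_n\in A$ with $W_p(\mu_n,\nu_j)>r$ for $j\le n$. Then $\liminf_nW_p(\mu_n,\mu)\ge r$ for every $\mu$. Applying \eqref{eq:energy} to a subsequence that splits, we get $r^p\le\e$.
\end{proof}

\begin{proof}[Proof of {\rm(b)$\Rightarrow$(a)}]
Let $(x_n)$ be bounded. After passing to a subsequence, $d(x_n,\cdot)\to\tau\in\mathcal T$. Put $\kappa:=\inf_X\tau^p$. We claim that
\begin{equation}\label{eq:gap}
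	\int\tau^p\dd\eta-\kappa\ge\inf F_\eta\qquad\text{for every finitely supported }\eta\in\mathcal M(X).
\end{equation}
Let $\lambda$ be as in Lemma \ref{lem:dirac}(1). Then
\[
	\E_\lambda(\delta_{x_n})-\inf\E_\lambda\to\e_0:=\int\tau^p\dd\eta-\inf F_\eta .
\]
If $\e_0<\e<r^p$, then by (b) infinitely many $\delta_{x_n}$ lie within distance $r$ of one measure $\mu$. Fatou's lemma gives $\kappa\le\int\tau^p\dd\mu\le r^p$. Letting $r^p\downarrow\e_0$ proves \eqref{eq:gap}.

Choose $z_k$ with $\tau^p(z_k)\to\kappa$. For $\eta=\frac12(\delta_{z_k}+\delta_{z_l})$, inequality \eqref{eq:gap} yields
\[
	2^{-p}d^p(z_k,z_l)\le\inf F_\eta\le\tfrac12\big(\tau^p(z_k)+\tau^p(z_l)\big)-\kappa .
\]
Hence $(z_k)$ converges to a point $\bar x$, and $\tau^p(\bar x)=\kappa$.

Now fix $y\in X$ and $\e\in(0,1]$. Take $\eta=(1-t)\delta_{\bar x}+t\delta_y$ with $t=\pm(1+C_\e)^{-1}$. By \eqref{eq:young} we have $|d^p(x,y)-d^p(\bar x,y)|\le\e d^p(\bar x,y)+C_\e d^p(x,\bar x)$. Since $1-t-|t|C_\e\ge0$, it follows that
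\[
	F_\eta(x)\ge(t-\e|t|)\,d^p(\bar x,y)\qquad\forall x\in X.
\]
The left-hand side of \eqref{eq:gap} equals $t(\tau^p(y)-\kappa)$. Using both signs of $t$, we get
\[
	|\tau^p(y)-\kappa-d^p(\bar x,y)|\le\e\,d^p(\bar x,y).
\]
Thus $\tau^p(y)-\tau^p(\bar x)=d^p(\bar x,y)$ for all $y$, which means that $(x_n)$ splits at $\bar x$.
\end{proof}

\begin{remark}\label{rem:slow}
Statement (b) cannot be replaced by mere existence. Let $p=2$ and $X=\{a_ne_n:n\ge2\}\subset\ell^2$, where $a_n^2=1-1/n$. Along the sequence $(a_ne_n)$, the limit in \eqref{eq:split} is $|y|^2-|x|^2$, whereas $|x-y|^2=|y|^2+|x|^2$ for distinct $x,y\in X$. So $X$ does not have the Brezis--Lieb property.

Identify measures on $X$ with their sequences of weights. Then $W_2^2(\mu,\nu)=\sum_na_n^2(\mu_n+\nu_n-2\min\{\mu_n,\nu_n\})$. Minimizing $\E_\lambda$ therefore amounts to maximizing
\[
	\sum_n\Big(\frac{\mu_n}n+G_n(\mu_n)\Big),\qquad G_n(t):=2a_n^2\int\min\{t,\nu_n\}\dd\lambda(\nu).
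\]
We have $|G_n|\le c_n:=2\int\nu_n\dd|\lambda|$ and $\sum_nc_n<\infty$. The sum is thus continuous on the set $\{\mu_n\ge0,\ \sum_n\mu_n\le1\}$, which is compact in the product topology, and attains its maximum there. If a maximizer had total mass $1-t<1$, it could be improved by adding the mass $t$ at an index with $t/n>2c_n$. Hence every admissible $\lambda$ has a barycenter.
\end{remark}

\section{Uniqueness in metric spaces}\label{sec:unique}

\subsection{Approximate cross-curvature}
Suppose that $x\in Y$ satisfies \eqref{eq:nc} with $\e\le2^{-p}$. The choice $y=x$ gives
\begin{equation}\label{eq:strict}
\begin{split}
	d^p(x,z)+(1-s)&d^p(x_0,x)+s\,d^p(x_1,x)\\
	&\le(1-s)d^p(x_0,z)+s\,d^p(x_1,z)+\e\big(1+d^p(x,o)\big);
\end{split}
\end{equation}
compare \cite[Lemma 2.27]{LTV}. Since $d^p(x,o)\le2^{p-1}(d^p(x,z)+d^p(z,o))$, the last term can be absorbed, and we obtain a bound independent of $\e$:
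\begin{equation}\label{eq:bound}
	d^p(x,o)\le C(p)\big(1+d^p(z,o)+d^p(x_0,o)+d^p(x_1,o)\big).
\end{equation}
The next statement is the approximate version of the lifting in \cite[Theorem 1.5]{LTV}.

\begin{proposition}\label{prop:liftNC}
If $X$ has \NC, then so does $(\PX,W_p)$.
\end{proposition}

\begin{proof}
Fix $s\in(0,1)$ and $\e\in(0,2^{-p}]$. By \eqref{eq:young},
\[
	\lim_{x'\to x}\ \sup_{y\in X}\frac{|g_{z,y}(x')-g_{z,y}(x)|}{1+d^p(y,o)}=0 .
\]
Using \NC{} with $\e/2$, we see that for each triple $(z,x_0,x_1)$ some term of the dense sequence $(y_j)$ can serve as $x$ in \eqref{eq:nc}. The set of triples for which a given term can serve is closed. Choosing the first such term thus defines a Borel map $\Sigma:X^3\to X$.

Let $\nu_0,\mu_0,\mu_1\in\PX$. By gluing, there is a measure $\gamma$ on $X^3$ whose marginal in $(z,x_i)$ is an optimal plan for $(\nu_0,\mu_i)$, $i=0,1$. By \eqref{eq:bound}, $\mu:=\Sigma_\sharp\gamma$ belongs to $\PX$. Given $\nu\in\PX$, glue $({\rm id},\Sigma)_\sharp\gamma$ to an optimal plan for $(\mu,\nu)$. The result is a measure in the variables $(z,x_0,x_1,x,y)$ for which \eqref{eq:nc} holds almost everywhere. With respect to it,
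\begin{align*}
	\int g_{z,y}(x)&=\int d^p(x,z)-W_p^p(\mu,\nu)\ge W_p^p(\mu,\nu_0)-W_p^p(\mu,\nu),\\
	\int g_{z,y}(x_i)&=W_p^p(\mu_i,\nu_0)-\int d^p(x_i,y)\le W_p^p(\mu_i,\nu_0)-W_p^p(\mu_i,\nu).
\end{align*}
The error term integrates to $\e(1+W_p^p(\nu,\delta_o))$. As $\mu$ does not depend on $\nu$, this is \eqref{eq:nc} in $\PX$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}-(ii)}

\begin{proof}[Proof of {\rm(c)$\Rightarrow$(d)}]
By Proposition \ref{prop:liftNC}, it suffices to consider a space $Y$ with \NC{} and a measure $\eta\in\mathcal M(Y)$ with $\eta^+$ concentrated at a point $z$. Then
\[
	F(x):=F_\eta(x)=d^p(x,z)+\int g_{z,y}(x)\dd\eta^-(y).
\]
Let $\theta(s):=\min_{a\in[0,1]}\big((1-s)a^p+s(1-a)^p\big)$. The triangle inequality gives
\[
	(1-s)d^p(x_0,x)+s\,d^p(x_1,x)\ge\theta(s)\,d^p(x_0,x_1).
\]
Integrate \eqref{eq:nc} with respect to $\eta^-$, add \eqref{eq:strict}, and let $\e\to0$, using \eqref{eq:bound} to control the error. This yields, for all $x_0,x_1\in Y$ and $s\in(0,1)$,
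\begin{equation}\label{eq:convex}
	\theta(s)\,d^p(x_0,x_1)\le(1-s)F(x_0)+sF(x_1)-\inf F .
\end{equation}
Since $\theta(1/2)=2^{-p}$, minimizing sequences are Cauchy, and $F$ has a minimizer $\bar x$. For each $a\in(0,1)$ we have $\theta(s)\ge\min\{(1-s)a^p,s(1-a)^p\}$, so $\liminf_{s\to0}\theta(s)/s\ge1$. Take $x_0=\bar x$ in \eqref{eq:convex}, divide by $s$ and let $s\to0$. We obtain $d^p(\bar x,x_1)\le F(x_1)-F(\bar x)$.
\end{proof}

The implication (d)$\Rightarrow$(e) is immediate. For the remaining one, we regard \eqref{eq:nc} as a family of constraints on $x$, and use the negative measure as a Lagrange multiplier.

\begin{proof}[Proof of {\rm(e)$\Rightarrow$(c)}]
Fix $z,x_0,x_1\in X$, $s\in(0,1)$ and $\e>0$. Define
\[
	u_j(x):=\frac{g_{z,y_j}(x)-(1-s)g_{z,y_j}(x_0)-s\,g_{z,y_j}(x_1)}{1+d^p(y_j,o)} .
\]
By density of $(y_j)$, it is enough to find $\bar x$ with $u_j(\bar x)\le\e$ for every $j$. Comparing $d^p(x,z)$ and $d^p(x,y_j)$ with $d^p(x,o)$ by \eqref{eq:young}, we find $C$, independent of $j$ and $x$, such that
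\begin{equation}\label{eq:uj}
	|u_j(x)|\le\tfrac14d^p(x,o)+C .
\end{equation}
For $w$ in the cone $\ell^1_+$ of nonnegative summable sequences, set
\[
	L(x,w):=d^p(x,z)+\sum_jw_ju_j(x),\qquad\Phi(w):=\inf_{x\in X}L(x,w).
\]
The measure $\sum_jw_j(1+d^p(y_j,o))^{-1}\delta_{y_j}$ can be written as $\alpha\nu$ with $\alpha\ge0$ and $\nu\in\PX$. Then $L(\cdot,w)$ differs by a constant from $F_\eta$, where $\eta=(1+\alpha)\delta_z-\alpha\nu$. In particular $\Phi(w)$ is finite. By Lemma \ref{lem:dirac}(2) and (e), every minimizing sequence of $L(\cdot,w)$ is Cauchy. So $L(\cdot,w)$ has a unique minimizer, to which all its minimizing sequences converge.

The function $\Phi$ is an infimum of continuous affine functions, hence upper semicontinuous on $\ell^1_+$. It is bounded above, because $(1-s)u_j(x_0)+su_j(x_1)=0$ gives
\[
	\Phi(w)\le(1-s)L(x_0,w)+sL(x_1,w)=(1-s)d^p(x_0,z)+s\,d^p(x_1,z).
\]
For such a function on a complete metric space, Ekeland's principle \cite{Ekeland} provides $w\in\ell^1_+$ with
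\[
	\Phi(w')\le\Phi(w)+\e\|w'-w\|_{\ell^1}\qquad\forall w'\in\ell^1_+ .
\]
Let $\bar x$ be the minimizer of $L(\cdot,w)$, and fix $j$. Let $w^n$ be obtained from $w$ by adding $1/n$ to the $j$-th coordinate, and choose $\xi_n$ with $L(\xi_n,w^n)\le\Phi(w^n)+n^{-2}$. Then
\begin{equation}\label{eq:ekeland}
	\big(L(\xi_n,w)-\Phi(w)\big)+\frac{u_j(\xi_n)}n\le\frac\e n+\frac1{n^2}.
\end{equation}
The first term is nonnegative, so $u_j(\xi_n)\le\e+1/n$. By \eqref{eq:coercive}, \eqref{eq:uj} and \eqref{eq:ekeland}, the sequence $(\xi_n)$ is bounded. Hence $u_j(\xi_n)/n\to0$, and \eqref{eq:ekeland} shows that $(\xi_n)$ is minimizing for $L(\cdot,w)$. Therefore $\xi_n\to\bar x$ and $u_j(\bar x)\le\e$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}-(iii)}
Assume \BL. The implications (d)$\Rightarrow$(g)$\Rightarrow$(h) and (f)$\Rightarrow$(c) are clear. Suppose that (h) holds. By part (i), every subsequence of a minimizing sequence of \eqref{eq:extra} has a further subsequence converging to the only minimizer. This gives (e).

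Finally, suppose that (c) holds. Fix $z,x_0,x_1,s$, and let $\xi_n$ satisfy \eqref{eq:nc} with $\e=1/n$. By \eqref{eq:bound} the sequence is bounded, so a subsequence splits at some $x$. Along it, $g_{z,y}(\xi_n)\to g_{z,y}(x)$ for every $y$. Thus $x$ satisfies \eqref{eq:nc} with $\e=0$, which proves (f).\qed

\subsection{Proof of Corollary \ref{cor:rigid}}
Assume \NC{} with $p>1$, and let $x^\e$ denote a point satisfying \eqref{eq:nc}. Suppose first that $d(x_0,z)=d(x_1,z)=\ell$ and $d(x_0,x_1)=2\ell$, and take $s=1/2$. Then $\frac12d^p(x_0,x^\e)+\frac12d^p(x_1,x^\e)\ge\ell^p$, so \eqref{eq:strict} and \eqref{eq:bound} force $x^\e\to z$ as $\e\to0$. In the limit, \eqref{eq:nc} becomes
\begin{equation}\label{eq:mid}
	\tfrac12d^p(x_0,y)+\tfrac12d^p(x_1,y)\le\ell^p+d^p(z,y)\qquad\forall y\in X.
\end{equation}

Property \NC{} is invariant under rescaling of $d$, so we may assume that there is an isometric embedding $\omega:[-1,1]\to X$. Let $z=\omega(0)$. With $x_0=\omega(-1)$, $x_1=\omega(1)$ and $y=\omega(u)$, inequality \eqref{eq:mid} reads $\frac12(1+u)^p+\frac12(1-u)^p\le1+u^p$. Letting $u\downarrow0$ shows that $p\le2$.

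Next take $x_0=z$, $x_1=\omega(1)$ and any $s\in(0,1)$. Let $a$ be a limit point of $d(x^\e,z)$ as $\e\to0$. Testing \eqref{eq:nc} with $y=\omega(-u)$ and using $d(x^\e,y)\le d(x^\e,z)+u$, we obtain
\[
	(a+u)^p-a^p\ge s\big((1+u)^p-1\big)\qquad\forall u\in(0,1].
\]
Hence $a^{p-1}\ge s$. On the other hand, \eqref{eq:strict} gives
\[
	(2-s)a^p\le s\big(1-|1-a|^p\big)\le spa .
\]
Together these imply $2-s\le p$. Letting $s\to0$, we conclude that $p=2$.

In a Banach space, \eqref{eq:mid} with $p=2$, $z=0$ and $x_1=-x_0=v$ reads $\|y+v\|^2+\|y-v\|^2\le2\|y\|^2+2\|v\|^2$. Applying this to the pair $y+v$, $y-v$ gives the opposite inequality. The parallelogram law holds, so $X$ is a Hilbert space. The converse was noted after Theorem \ref{th:main}.\qed

\section{Counterexamples to existence}\label{sec:counter}

In this section $X$ is a real separable Banach space, $o=0$ and $N(x):=\|x\|^p$. Our counterexample is a sum of two terms. The first has negative infimum, but is nonnegative on Dirac masses and on measures carried by a certain line. The second is a nonnegative penalty that can be made arbitrarily small without changing the first term, but can vanish only on those two kinds of measures.

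\subsection{A penalty of total weight zero}
For $y,y'\in X$ define $f_{y,y'}(x):=N(x-y)-N(x-y')$ and
\[
	D_{y,y'}(\mu):=W_p^p(\mu,\delta_y)+W_p^p(\mu,\delta_{y'})-2W_p^p\big(\mu,\tfrac12(\delta_y+\delta_{y'})\big).
\]

\begin{lemma}\label{lem:D}
For every $\mu\in\PX$,
\[
	D_{y,y'}(\mu)=\min_{m\in\R}\int|f_{y,y'}-m|\dd\mu .
\]
In particular $D_{y,y'}(\mu)\ge0$, with equality if and only if $f_{y,y'}$ is constant on the support of $\mu$.
\end{lemma}

\begin{proof}
We may assume $y\ne y'$, and we write $f=f_{y,y'}$. A plan from $\mu$ to $\frac12(\delta_y+\delta_{y'})$ sends a fraction $(1-h(x))/2$ of the mass at $x$ to $y$ and the rest to $y'$, where $|h|\le1$ and $\int h\dd\mu=0$. Hence $D_{y,y'}(\mu)$ is the maximum of $\int fh\dd\mu$ over such $h$. For every $m$,
\[
	\int fh\dd\mu=\int(f-m)h\dd\mu\le\int|f-m|\dd\mu .
\]
Equality holds when $m$ is a median of $f$ and $h={\rm sign}(f-m)$ on $\{f\ne m\}$, the value of $h$ on $\{f=m\}$ being chosen so that $\int h\dd\mu=0$.
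\end{proof}

\begin{proposition}\label{prop:obstruction}
Let $e\in X$ be a unit vector, $G$ a group of linear isometries of $X$ that fix $e$, and $(J_k)$ a sequence of linear isometric embeddings of $X$ into itself that fix $e$. Let $v\in X$, and assume the following.
\begin{itemize}
\item[\rm(H1)] For each $T\in G$, we have $TJ_k=J_k$ for all large $k$.
\item[\rm(H2)] For each $x\notin\R e$, the closed linear span $M_x$ of $\{Tx-x:T\in G\}$ contains $v$.
\item[\rm(H3)] $\|v-e\|=\|v+e\|$ and $\|v+e\|^p\ne1+\|v\|^p$.
\end{itemize}
Then there is an admissible $\lambda$ without a barycenter. It is concentrated on countably many measures, each supported on at most two points.
\end{proposition}

\begin{proof}
\emph{Step 1: the first term.} For $\Lambda>0$ set
\begin{equation}\label{eq:E0}
	\E_0(\mu):=W_p^p(\mu,\delta_0)+\Lambda\big(D_{-e,e}(\mu)-D_{0,e}(\mu)\big).
\end{equation}
By Lemma \ref{lem:D}, $\E_0\ge0$ on Dirac masses. The functions
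\[
	f_{-e,0}(te)=|t+1|^p-|t|^p,\qquad f_{0,e}(te)=|t|^p-|t-1|^p
\]
are nondecreasing in $t$ by convexity, and their sum is $f_{-e,e}(te)$. Let $\mu$ be concentrated on $\R e$, and let $t_0$ be a median of the coordinate $t$. Then $f_{-e,e}(t_0e)$ is a median of $f_{-e,e}$, so
\[
	D_{0,e}(\mu)\le\int|f_{0,e}-f_{0,e}(t_0e)|\dd\mu\le\int|f_{-e,e}-f_{-e,e}(t_0e)|\dd\mu=D_{-e,e}(\mu).
\]
Thus $\E_0(\mu)\ge0$ in this case too.

By (H3), $f_{-e,e}(v)=f_{-e,e}(0)$ and $f_{0,e}(v)\ne f_{0,e}(0)$. Hence $\mu_*:=\frac12(\delta_0+\delta_v)$ satisfies $D_{-e,e}(\mu_*)=0<D_{0,e}(\mu_*)$. We fix $\Lambda$ so large that $\E_0(\mu_*)<0$.

\smallskip
\emph{Step 2: the penalty.} Let $(z_i,T_iz_i)_{i\ge1}$, with $T_i\in G$, be a dense sequence in the subset $\{(y,Ty):y\in X,\ T\in G\}$ of $X\times X$. Define
\[
	P(\mu):=\sum_{i\ge1}\frac{2^{-i}}{1+\|z_i\|^p}\,D_{z_i,T_iz_i}(\mu).
\]
The three weights in each $D_{y,y'}$ add up to zero, and the three measures in $D_{z_i,T_iz_i}$ have $p$-th moment $\|z_i\|^p$. So $\E_0+P=\E_\lambda$ for an admissible $\lambda$ of the required form.

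Let $\mu\in\PX$ and $\mu_k:=(J_k)_\sharp\mu$. The map $J_k$ preserves the distances to $0$, $e$ and $-e$, so $\E_0(\mu_k)=\E_0(\mu)$. By (H1), $f_{z_i,T_iz_i}\circ J_k=0$ for fixed $i$ and large $k$. Moreover $D_{z_i,T_iz_i}(\mu_k)\le2^p(m_p^p(\mu)+\|z_i\|^p)$. By dominated convergence, $P(\mu_k)\to0$. Since $P\ge0$, it follows that
\[
	\inf\E_\lambda=\inf\E_0<0 .
\]

Suppose that $\mu$ is a barycenter of $\lambda$. Then $P(\mu)=0$ and $\E_0(\mu)<0$. By Step 1, the support of $\mu$ contains a point $x\notin\R e$ and a second point $x+b$, with $b\ne0$. By Lemma \ref{lem:D}, every $f_{z_i,T_iz_i}$ takes the same value at these two points. Put $\Delta(y):=N(y+b)-N(y)$. By density,
\begin{equation}\label{eq:invariant}
	\Delta(x-Ty)=\Delta(x-y)\qquad\forall y\in X,\ T\in G.
\end{equation}

\smallskip
\emph{Step 3: $b$ is a multiple of $e$.} By Mazur's theorem \cite[Theorem 1.20]{Phelps}, the norm of a separable Banach space is G\^ateaux differentiable on a dense set. Let $u$ be a point of this set and $\ell_u$ the derivative at $u$, so that $\|\ell_u\|=1$ and $\ell_u(u)=\|u\|$. For $T\in G$, as $r\to+\infty$,
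\[
	r^{1-p}\Delta(x+rTu)=r\Big[N\Big(u+\frac{T^{-1}(x+b)}r\Big)-N\Big(u+\frac{T^{-1}x}r\Big)\Big]\to p\|u\|^{p-1}\ell_u(T^{-1}b).
\]
By \eqref{eq:invariant} the left-hand side does not depend on $T$, so $\ell_u(T^{-1}b-b)=0$. The functionals $\ell_u$ separate points: if $\|u-w\|<\|w\|/2$, then $\ell_u(w)\ge\|u\|-\|u-w\|>0$. Hence $G$ fixes $b$, and $M_b=\{0\}$. Since $v\ne0$ by (H3), assumption (H2) gives $b=\beta e$ for some $\beta\ne0$.

\smallskip
\emph{Step 4: the periods of $\Delta$.} As $Tb=b$, we have $\Delta\circ T=\Delta$. With \eqref{eq:invariant}, this gives
\[
	\Delta(Tx-y)=\Delta(x-T^{-1}y)=\Delta(x-y)\qquad\forall y\in X.
\]
So every $Tx-x$ is a period of $\Delta$. The periods form a closed additive subgroup of $X$. For every integer $n\ge1$,
\[
	n^p\Delta(y/n)=N(y+nb)-N(y)=\sum_{i=0}^{n-1}\Delta(y+ib),
\]
which shows that $w/n$ is a period whenever $w$ is. The periods therefore form a closed linear subspace. It contains $M_x$, and hence $\beta v$ by (H2). But $\Delta(\beta v)=\Delta(0)$ means that $\|v+e\|^p-\|v\|^p=1$, contrary to (H3).
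\end{proof}

\subsection{Proof of Theorem \ref{th:banach}}
Existence on $\ell^p$, and on $L^2(0,1)$ for $p=2$, follows from Theorem \ref{th:main}-(i) and Section \ref{ssec:examples}. In the other cases we apply Proposition \ref{prop:obstruction}. Note that $M_x$ is always $G$-invariant, since $S(Tx-x)=(STx-x)-(Sx-x)$.

\smallskip
(i) Let $e=e_0$, and let $V$ be the closed span of $(e_n)_{n\ge1}$. Let $G$ be generated by the transpositions and single sign changes of the vectors $e_n$, $n\ge1$. Define $J_ke_0=e_0$ and $J_ke_n=e_{n+k}$ for $n\ge1$. By symmetry of the basis, $J_k$ extends to an isometric embedding. Each $T\in G$ moves only finitely many basis vectors, so (H1) holds.

If $x\notin\R e$, then $x$ has a nonzero coordinate of some index $n\ge1$. Changing its sign shows that $e_n\in M_x$, and by invariance $V\subset M_x$. So every $v\in V$ satisfies (H2), and also $\|v-e\|=\|v+e\|$.

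If no $v\in V$ satisfies (H3), then by homogeneity $\|ae_0+v\|^p=|a|^p+\|v\|^p$ for all $a\in\R$ and $v\in V$. By symmetry and induction, $\|\sum_na_ne_n\|^p=\sum_n|a_n|^p$ for all finite sums. The norm is then the $\ell^p$-norm.

\smallskip
(ii) Let $e$ be the constant function $1$. Let $G_m$ be the finite group of operators that permute the $2^m$ dyadic intervals of generation $m$ by translations, and let $G$ be the increasing union of the $G_m$. Define $J_kx(t):=x(2^kt\bmod1)$. Then $TJ_k=J_k$ for $T\in G_m$ and $k\ge m$, which is (H1).

Let $\Pi_k$ be the operator that averages over the intervals of generation $k$. For $m\ge k$, let $A_{k,m}$ be the mean of those elements of $G_m$ that preserve each interval of generation $k$. It is a contraction, and it agrees with $\Pi_k$ on step functions of generation $m$. Hence $A_{k,m}\to\Pi_k$ strongly as $m\to\infty$, and $\Pi_kM_x\subset M_x$.

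Let $x$ be nonconstant. For some $k\ge1$, its averages over two intervals $I,I'$ of generation $k$ differ. If $T\in G_k$ is their transposition, then $\Pi_k(Tx-x)$ is a nonzero multiple of $\mathbf 1_I-\mathbf 1_{I'}$. By invariance, $M_x$ contains all such differences of generation $k$, and therefore the function $\rho:=\mathbf 1_{(0,1/2)}-\mathbf 1_{(1/2,1)}$. So (H2) holds for every $v=t\rho$ with $t\in(0,1)$. Finally,
\[
	\|t\rho\pm e\|^p=\Big(\frac{(1+t)^q+(1-t)^q}2\Big)^{p/q}.
\]
This equals $1$ if $q=1$, and it is $1+\frac12p(q-1)t^2+o(t^2)$ as $t\to0$ if $q>1$. It can coincide with $1+t^p$ for all $t\in(0,1)$ only if $p=q=2$. In every other case (H3) holds for some $t$.\qed

\begin{remark}
For $X=\ell^2$ and $1\le p<2$, five measures suffice. Take $e=e_0$, $v=e_1$ and $J_k$ as in (i), and let $\E_0$ be given by \eqref{eq:E0}. Consider
\[
	\E(\mu):=\E_0(\mu)+W_p^p(\mu,\delta_0)-W_p^p(\mu,\nu),\qquad\nu:=\sum_{n\ge1}2^{-n-1}(\delta_{e_n}+\delta_{-e_n}).
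\]
Put $Q(\mu):=\int(1+\|x\|^2)^{p/2}\dd\mu$. The product plan and the strict concavity of $t\mapsto t^{p/2}$ give $W_p^p(\mu,\nu)\le Q(\mu)$, with strict inequality unless $\mu$ is concentrated on $\R e$. On the other hand, $W_p^p((J_k)_\sharp\mu,\nu)\to Q(\mu)$. Indeed, $\|J_kx\pm e_n\|^2=1+\|x\|^2$ for $1\le n\le k$, the other atoms of $\nu$ have total mass $2^{-k}$, and $(1+\|x\|)^p$ is $\mu$-integrable. A minimizer of $\E$ must thus be concentrated on $\R e$, where $\E\ge m_p^p-Q\ge-1$. But $\E(\mu_*)<-1$ when $\Lambda$ is large. For $p>2$ we have not obtained a counterexample with finitely many measures.
\end{remark}

\section{Proof of Theorem \ref{th:cons}}\label{sec:cons}

By the hypotheses and \cite[Lemma 5.1.7]{AGS}, the function $m_p^p$ is uniformly integrable with respect to $(|\lambda_k|)$. With Prokhorov's theorem, this shows that the measures $(1+m_p^p)|\lambda_k|$ have bounded mass and are uniformly tight. Consequently
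\begin{equation}\label{eq:test}
	\int\varphi_k\dd\lambda_k\to\int\varphi\dd\lambda
\end{equation}
whenever the $\varphi_k$ are continuous, $|\varphi_k|\le C(1+m_p^p)$, and $\varphi_k\to\varphi$ uniformly on compact sets. In particular, $\E_{\lambda_k}(\mu')\to\E_\lambda(\mu')$ for every $\mu'\in\PX$.

We have $\E_{\lambda_k}(\mu_k)\le\E_{\lambda_k}(\delta_o)+o(1)$, and the constant in \eqref{eq:coercive} is uniform in $k$. So $(\mu_k)$ is bounded. By Proposition \ref{prop:liftBL}, every subsequence has a further subsequence, still denoted $(\mu_k)$, that splits at some $\mu$. The functions
\[
	\varphi_k:=W_p^p(\mu_k,\cdot)-W_p^p(\mu_k,\mu)
\]
converge pointwise to $W_p^p(\mu,\cdot)$. They are equi-Lipschitz on bounded sets and bounded in modulus by $C(1+m_p^p)$, so \eqref{eq:test} applies. For every $\mu'\in\PX$ we obtain
\[
	\E_\lambda(\mu)+\limsup_{k\to\infty}W_p^p(\mu_k,\mu)=\limsup_{k\to\infty}\E_{\lambda_k}(\mu_k)\le\lim_{k\to\infty}\E_{\lambda_k}(\mu')=\E_\lambda(\mu').
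\]
Hence $\mu$ is a barycenter of $\lambda$, and the choice $\mu'=\mu$ gives $W_p(\mu_k,\mu)\to0$.\qed

\begin{thebibliography}{99}

\bibitem{AC}
M.~Agueh and G.~Carlier.
\newblock Barycenters in the Wasserstein space.
\newblock {\em SIAM J. Math. Anal.}, 43(2):904--924, 2011.

\bibitem{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\newblock {\em Gradient flows in metric spaces and in the space of probability measures}.
\newblock Birkh\"auser, Basel, 2005.

\bibitem{Asplund}
E.~Asplund.
\newblock \v{C}eby\v{s}ev sets in Hilbert space.
\newblock {\em Trans. Amer. Math. Soc.}, 144:235--240, 1969.

\bibitem{Bogachev}
V.~I. Bogachev.
\newblock {\em Measure theory}.
\newblock Springer, Berlin, 2007.

\bibitem{BL}
H.~Brezis and E.~Lieb.
\newblock A relation between pointwise convergence of functions and convergence of functionals.
\newblock {\em Proc. Amer. Math. Soc.}, 88(3):486--490, 1983.

\bibitem{Ekeland}
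I.~Ekeland.
\newblock On the variational principle.
\newblock {\em J. Math. Anal. Appl.}, 47:324--353, 1974.

\bibitem{GNT1}
T.~O. Gallou\"et, A.~Natale, and G.~Todeschi.
\newblock Metric extrapolation in the Wasserstein space.
\newblock {\em Calc. Var. Partial Differential Equations}, 64(5):147, 2025.

\bibitem{GNT2}
T.~O. Gallou\"et, A.~Natale, and G.~Todeschi.
\newblock Toland duality and particle approximations for signed Wasserstein barycenters.
\newblock arXiv:2609.17073, 2026.

\bibitem{JZ}
M.~Jacobs and B.~Zhou.
\newblock The signed Wasserstein barycenter problem.
\newblock arXiv:2602.05976, 2026.

\bibitem{Jaffe}
A.~Q. Jaffe.
\newblock Fr\'echet means in infinite dimensions.
\newblock arXiv:2410.17214, 2024.

\bibitem{KW}
N.~J. Kalton and D.~Werner.
\newblock Property $(M)$, $M$-ideals, and almost isometric structure of Banach spaces.
\newblock {\em J. Reine Angew. Math.}, 461:137--178, 1995.

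\bibitem{KM}
J.-L. Krivine and B.~Maurey.
\newblock Espaces de Banach stables.
\newblock {\em Israel J. Math.}, 39(4):273--295, 1981.

\bibitem{LL}
T.~Le~Gouic and J.-M. Loubes.
\newblock Existence and consistency of Wasserstein barycenters.
\newblock {\em Probab. Theory Related Fields}, 168:901--917, 2017.

\bibitem{LTV}
F.~L\'eger, G.~Todeschi, and F.-X. Vialard.
\newblock Nonnegative cross-curvature in infinite dimensions: synthetic definition and spaces of measures.
\newblock arXiv:2409.18112, version of February 2025.

\bibitem{MP}
D.~Matthes and S.~Plazotta.
\newblock A variational formulation of the BDF2 method for metric gradient flows.
\newblock {\em ESAIM Math. Model. Numer. Anal.}, 53(1):145--172, 2019.

\bibitem{NS}
E.~Naldi and G.~Savar\'e.
\newblock Weak topology and Opial property in Wasserstein spaces, with applications to gradient flows and proximal point algorithms of geodesically convex functionals.
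\newblock {\em Atti Accad. Naz. Lincei Rend. Lincei Mat. Appl.}, 32(4):725--750, 2021.

\bibitem{Phelps}
R.~R. Phelps.
\newblock {\em Convex functions, monotone operators and differentiability}, volume 1364 of {\em Lecture Notes in Mathematics}.
\newblock Springer, Berlin, second edition, 1993.

\bibitem{TVS}
F.~Tornabene, M.~Veneroni, and G.~Savar\'e.
\newblock Generalized Wasserstein barycenters.
\newblock arXiv:2411.06838, version of July 2025.

\end{thebibliography}

\end{document}
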